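# Alternating Minimization for Orthogonal Dictionary Learning Has a Sharp Phase Transition in Its Basin of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the iteration that learns an $n\times n$ orthogonal dictionary from $p$ noiseless samples by alternating hard thresholding with a polar decomposition. When a fraction $\theta<1/2$ of the coefficients is nonzero and $p\gtrsim n/\theta^2$, it is known to converge from a Frobenius ball of radius of order $n^{-1/2}$. We ask how the true radius depends on the sample size, and determine its exponent for every fixed $\theta\in(0,1)$ when $p/n$ tends to a noncritical constant other than one. With the standard threshold, the radius jumps at $p=n/(1-\theta)$. Above this point it is $n^{-o(1)}$. Below it the radius is $\Theta(n^{-1/2})$, because the ground truth is surrounded by spurious local minima that each omit a single coefficient. Local linear convergence persists down to the parameter-counting limit. In particular, for $\theta<1/2$ the sparse code is recovered from $(2\theta+\varepsilon)n$ samples, fewer than the dimension. The main step is a spectral gap between the support of a sparse random matrix and the tangent space to its own rotation orbit.

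## 1 Introduction

In orthogonal dictionary learning, one observes $Y=D^*X^*\in\mathbb R^{n\times p}$, where $D^*\in\mathbb O(n)$ is an unknown basis and $X^*$ is an unknown sparse code. A direct formulation is

$$
\min_{D\in\mathbb O(n),\,X}\ \|Y-DX\|_F^2+\zeta^2\|X\|_0 . \tag{ODL}
$$

Each block can be minimized in closed form, which gives the iteration

$$
X^{(t)}=\mathrm{HT}_\zeta\big(D^{(t)\top}Y\big),\qquad D^{(t+1)}=\mathrm{Polar}\big(YX^{(t)\top}\big). \tag{AM}
$$

Here $\mathrm{HT}_\zeta$ sets the entries of magnitude below $\zeta$ to zero.

Liang, Zhang, Fattahi and Zhang (2022) analyzed (AM) for random codes of density $\theta<1/2$ whose nonzero entries have magnitude at least $\Gamma$. They proved linear convergence with $\zeta=\Gamma/2$ when $p\gtrsim n/\theta^2$ and $\|D^{(0)}-D^*\|_F\lesssim(\theta n)^{-1/2}$. At that distance the first thresholding step already finds the whole support, so the radius looks like an artifact of the proof. Those authors suggest that it can be enlarged with fresh samples.

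We keep the data fixed and ask: *how does the actual radius of the basin of attraction depend on the number of samples?* It turns out that $n^{-1/2}$ is the correct order on an explicit range of $p/n$. At the end of that range, the radius grows abruptly by a factor $n^{1/2-o(1)}$.

### 1.1 Summary of results

The rotations of $X^*$ form a manifold of dimension about $\tau np$, where $\tau=n/(2p)$ for $p>n$ and $\tau=1-p/(2n)$ for $p<n$. The zeros of $X^*$ impose about $(1-\theta)np$ equations on this manifold. The local behavior of (AM) is governed by the redundant fraction of these equations,

$$
q=1-\frac{\tau}{1-\theta}.
$$

Theorems 1 and 2 give the following phases. The second column specializes to $\zeta=\Gamma/2$ and $p>n$.

| Range of $q$ | Range of $(1-\theta)p/n$ | Basin radius | Near the ground truth |
|---|---|---|---|
| $q<0$ | below $1/2$ | $0$ | a continuum of exact solutions (atomless coefficients) |
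| $0<q<(\zeta/\Gamma)^2$ | $(1/2,\,2/3)$ | $\Theta(n^{-1/2})$ | spurious minima with lower objective |
| $(\zeta/\Gamma)^2<q<\zeta/\Gamma$ | $(2/3,\,1)$ | $\Theta(n^{-1/2})$ | spurious minima, all with higher objective |
| $q>\zeta/\Gamma$ | above $1$ | $n^{-o(1)}$ | no other fixed point |

The mechanism is simple. Suppose that thresholding drops one true coefficient $x$. The dictionary then rotates to make that entry smaller, while the true zeros resist. We show that the entry settles at $qx$. The mistake therefore sustains itself when $q|x|<\zeta$.

The difficulty is to prove that the true zeros resist *every* infinitesimal rotation as soon as $q>0$. This is a lower bound on the smallest angle between two subspaces of dimension of order $n^2$, both built from the same random matrix. We show that their dependence matters only along row and column rescalings of $X^*$. After removing those directions, we obtain an inequality that improves itself until no small angle is left.

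### 1.2 Related work

**Alternating minimization.** The iteration (AM) appears in Bao et al. (2013). Ravishankar et al. (2020) proved local linear convergence of a sorted-thresholding variant, with radius of order $s^{-1/2}$ for $s$-sparse columns. Their result and that of Liang et al. (2022) are the closest to ours. Both give sufficient conditions inside the region of immediate support recovery. Arora et al. (2015) obtain a columnwise radius of order $1/\log n$ for other updates, with fresh samples and sparsity up to about $\sqrt n$. Our convergence argument follows the error-bound scheme of Luo and Tseng (1993) and the geometric view of Lewis and Malick (2008).

**Sample thresholds.** Other algorithms have global guarantees with superlinearly many samples (Spielman et al., 2012; Sun et al., 2015; Christie et al., 2026). Replica calculations predict that Bayes-optimal learning of an unconstrained dictionary succeeds at the counting bound (Sakata and Kabashima, 2013; Kabashima et al., 2016). We know of no earlier result locating a transition in the basin of (AM).

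**Fixed points of thresholding.** Cartis and Thompson (2015) studied fixed points of iterative hard thresholding in the proportional regime for a known Gaussian design. Our factor $q$ is one minus a leverage score, in the classical sense of Hoaglin and Welsch (1978).

**Angles between random subspaces.** For an incoherent subspace and an independent random coordinate subspace, the empirical law of the squared cosines is Wachter's law (Kunisky, 2023). Vu et al. (2021) used this law to study hard thresholding for matrix completion. An empirical law does not control the smallest angle, and our subspaces are dependent. We use resolvent methods in the tradition of Bai and Silverstein (1998), with a decoupling step specific to this problem (Lemma 5).

### 1.3 Notation

We identify $\mathbb R^{n\times p}$ with $\mathbb R^N$, where $N=np$. Entries are indexed by $a=(i,j)$, and the standard basis is $E_a$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Euclidean (Frobenius), spectral and nuclear norms. The matrix $M_S$ keeps the entries of $M$ in $S$ and is zero elsewhere. We write $L=\log n$.

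Constants $c,C>0$, including those hidden in $\lesssim$, may depend on the fixed parameters of the model but not on $n$. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$.

## 2 Main Results

### 2.1 Basin of attraction

**Assumption 1 (Model for sparse code).** We have $X^*_a=b_a\xi_a$ with all variables independent. Each $b_a$ is Bernoulli with fixed parameter $\theta\in(0,1)$. Each $\xi_a$ has a fixed mean-zero sub-Gaussian law $\mu$, and
$$\Gamma:=\min\{|x|:x\in\operatorname{supp}\mu\}>0.$$
The threshold $\zeta\in(0,\Gamma)$ is fixed, and $p/n\to\alpha\in(0,\infty)\setminus\{1\}$.

Let $\Omega=\operatorname{supp}X^*$, and set

$$
\tau=\begin{cases}1/(2\alpha),&\alpha>1,\\ 1-\alpha/2,&\alpha<1,\end{cases}\qquad q=1-\frac\tau{1-\theta}.
$$

When the polar factor in (AM) is not unique, any choice is allowed. The *basin radius* $R_n$ is the supremum of all $r\ge0$ such that every run with $D^{(0)}\in\mathbb O(n)$ and $\|D^{(0)}-D^*\|<r$ satisfies $X^{(t)}\to X^*$.

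**Theorem 1.** *Under Assumption 1, the following hold with high probability.*

1. *If $q<0$ and $\mu$ has no atoms, then $R_n=0$.*
2. *If $0<q<\zeta/\Gamma$, then $c\,n^{-1/2}\le R_n\le C\,n^{-1/2}$.*
3. *If $q>\zeta/\Gamma$, then $(\log n)^{-5}\le R_n\le2$.*

*In cases 2 and 3, every run started within the stated lower bound satisfies*
$$\|X^{(t)}-X^*\|\le C(1-c)^t\sqrt n\,\|D^{(0)}-D^*\|.$$
*If $\alpha>1$, it also satisfies $\|D^{(t)}-D^*\|\le C(1-c)^t\|D^{(0)}-D^*\|$.*

Theorem 1 has three consequences.

**Exact sample complexity.** The condition $q>0$ reads $\alpha>2\theta$ for $\theta\le1/2$, and $\alpha>1/(2(1-\theta))$ for $\theta\ge1/2$. Thus every density below one is admissible. Moreover, $\theta\le 1/2$ is the range in which $(1+\varepsilon)n$ samples recover the dictionary locally for every $\varepsilon>0$. When $p<n$, the code is recovered, and hence so is the action of $D^*$ on the column space of $X^*$.

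**Initialization.** For $\zeta=\Gamma/2$, case 3 is the range $\alpha>1/(1-\theta)$. It includes all $\theta<1/2$ and $\alpha\ge\theta^{-2}$. There the known radius improves by a factor $\sqrt n/\log^5n$, without fresh samples.

**Choice of threshold.** The symmetric choice $\zeta=\Gamma/2$ is harmful when data are scarce. Any fixed $\zeta<q\Gamma$ restores the large basin, all the way down to the counting limit.

### 2.2 Spurious local minima

Let $\mathcal O=\{QX^*:Q\in\mathbb O(n)\}$ and $Z^{(t)}=D^{(t)\top}Y\in\mathcal O$. By the Procrustes property, $Z^{(t+1)}$ is a point of $\mathcal O$ nearest to $\mathrm{HT}_\zeta(Z^{(t)})$. Eliminating $X$ from (ODL) leaves the objective

$$F(Z)=\sum_a\min\{Z_a^2,\zeta^2\},\qquad Z\in\mathcal O.$$

Put $r_n=\sqrt n\,L^{-9/2}$.

**Theorem 2.** *Suppose that Assumption 1 holds and $q>0$. Fix $\varepsilon>0$. With high probability:*

*(a) For every $a\in\Omega$ with $q|X^*_a|\le\zeta-\varepsilon$, the iteration has a fixed point $Z\in\mathcal O$ with $\|Z-X^*\|\le C$. It is a strict local minimizer of $F$ on $\mathcal O$, and*
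$$\operatorname{supp}\mathrm{HT}_\zeta(Z)=\Omega\setminus\{a\},\qquad Z_a=qX_a^*+o(1),$$
$$F(Z)-F(X^*)=q(X_a^*)^2-\zeta^2+o(1).$$

*(b) If $q>(\zeta/\Gamma)^2$, then $c\|Z-X^*\|^2\le F(Z)-F(X^*)\le\|Z-X^*\|^2$ for all $Z\in\mathcal O$ with $\|Z-X^*\|\le r_n$.*

When $q<\zeta/\Gamma$, a constant fraction of all entries qualifies in (a), so there are at least $cn^2$ such minima. When $q<(\zeta/\Gamma)^2$, the ground truth attracts its neighbors but is not a global minimizer of (ODL).

### 2.3 Angle and leverage

The tangent space of $\mathcal O$ at $Z$ is $T_Z=\{AZ:A^\top=-A\}$. Let $P_Z$ be the orthogonal projection onto it, and write $T=T_{X^*}$ and $P=P_{X^*}$. Let $B$ be the projection $M\mapsto M_\Omega$, and let $B^\perp=I-B$. The leverage operator is the pseudoinverse

$$\mathcal K=(PB^\perp P)^\dagger .$$

**Theorem 3.** *Suppose that Assumption 1 holds and $q>0$. With high probability:*

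*(a) $\|B^\perp M\|\ge c\|M\|$ for all $M\in T$.*

*(b) Uniformly over sets $S$ of at most $n/L^8$ entries,*
$$\big\|\mathcal K_{SS}-\operatorname{diag}(\gamma_a)_{a\in S}\big\|_2=o(1),\qquad\gamma_a=\begin{cases}1-q,&a\notin\Omega,\\(1-q)/q,&a\in\Omega.\end{cases}$$

## 3 Proofs

We derive Theorem 1 from Theorems 2 and 3, then Theorem 2 from Theorem 3, and finally prove Theorem 3. The lemmas are proved in Appendix B.

Write $X=X^*$ and $W=X/\sqrt n$. Let $\mathcal E$ be the event that all $\min(n,p)$ singular values of $W$ lie in $[c_0,C_0]$. By Theorem 5 in Appendix A, it holds w.h.p. for suitable constants. On $\mathcal E$, the dimension of $T$ is $n(n-1)/2$ if $p>n$ and $np-p(p+1)/2$ if $p<n$. We write this dimension as $\tau_nN$, so that $\tau_n\to\tau$.

**Lemma 1 (Geometry of the orbit).** *On $\mathcal E$, all $Z,Z'\in\mathcal O$ satisfy*
$$\|P_Z-P_{Z'}\|_2\lesssim\frac{\|Z-Z'\|}{\sqrt n},\qquad\|(I-P_{Z'})(Z-Z')\|\lesssim\frac{\|Z-Z'\|^2}{\sqrt n}.$$
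*Moreover, $Z=D^\top Y$ for some $D\in\mathbb O(n)$ with $\|D-D^*\|\lesssim\|Z-X\|/\sqrt n$.*

Suppose that $P_{Z'}(V-Z')=0$ and $\|V-Z'\|=o(\sqrt n)$. Expanding the square and applying Lemma 1 to the cross term gives

$$\|Z-V\|^2\ge\|Z'-V\|^2+\tfrac12\|Z-Z'\|^2\qquad\text{for all }Z\in\mathcal O.\tag{1}$$

Now assume $q>0$. For $Z\in\mathcal O$ with $\Delta=Z-X$ and $\|\Delta\|\le r_n$, let $V=\mathrm{HT}_\zeta(Z)$. Record the thresholding errors by

$$S_+=\{a\notin\Omega:|Z_a|\ge\zeta\},\qquad S_-=\{a\in\Omega:|Z_a|<\zeta\},$$

and put $S=S_+\cup S_-$ and $U=Z_{S_+}-Z_{S_-}$. Since $|\Delta_a|\ge\min(\zeta,\Gamma-\zeta)$ on $S$,

$$|S|\lesssim\|\Delta\|^2\le n/L^9,\qquad\|U\|\lesssim\|\Delta\|,\qquad Z-V=B^\perp\Delta-U.\tag{2}$$

Theorem 3(a) gives $\|\mathcal K\|_2\lesssim1$ and $\mathcal KB^\perp P=P$. Together with Lemma 1, this yields

$$\mathcal KB^\perp\Delta=\Delta+o(\|\Delta\|),\qquad\|B^\perp\Delta\|\gtrsim\|\Delta\|.\tag{3}$$

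### 3.1 Proof of Theorem 1

**Case 3.** We first prove an error bound on the ball $\|\Delta\|\le r_n$. Apply $\mathcal K=\mathcal KP$ to the identity in (2). By (3),

$$\Delta=\mathcal KU+\Xi,\qquad\|\Xi\|\lesssim\|P(Z-V)\|+o(\|\Delta\|).$$

Restricting to $S$ and using Theorem 3(b),

$$\Big(\sum_{a\in S}(\Delta_a-\gamma_aU_a)^2\Big)^{1/2}\le\|\Xi\|+o(\|U\|).$$

On $S_+$ we have $\Delta_a=U_a$, so $|\Delta_a-\gamma_aU_a|=q|U_a|$. On $S_-$ we have $|\Delta_a|\ge\Gamma-\zeta$ and $|U_a|<\zeta$, so

$$|\Delta_a-\gamma_aU_a|\ge\Big(\frac{\Gamma-\zeta}\zeta-\frac{1-q}q\Big)|U_a|=\Big(\frac\Gamma\zeta-\frac1q\Big)|U_a|.$$

Both coefficients are positive. Hence $\|U\|\lesssim\|\Xi\|$, then $\|\Delta\|\lesssim\|\Xi\|$, and finally

$$\|\Delta\|\lesssim\|P(Z-V)\|.\tag{4}$$

Let $Z^+$ be the next iterate. It satisfies $P_{Z^+}(Z^+-V)=0$ and $\|Z^+-V\|\le\|Z-V\|\lesssim\|\Delta\|$. In particular $\|Z^+-X\|\lesssim\|\Delta\|$. By Lemma 1,

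$$\|P(Z-V)\|\le\|Z-Z^+\|+\|(P-P_{Z^+})(Z^+-V)\|\le\|Z-Z^+\|+o(\|\Delta\|).$$

Thus (4) gives $\|Z-Z^+\|\gtrsim\|\Delta\|$. Using (1) and Theorem 2(b),

$$
\begin{aligned}
F(Z^+)&\le\|Z^+-V\|^2+\zeta^2\|V\|_0\le F(Z)-\tfrac12\|Z-Z^+\|^2\\
&\le F(Z)-c\,\big(F(Z)-F(X)\big).
\end{aligned}\tag{5}
$$

If $\|D^{(0)}-D^*\|\le L^{-5}$, then $\|\Delta^{(0)}\|=o(r_n)$. While the iterates remain in the ball, (5) and Theorem 2(b) give $\|\Delta^{(t)}\|\le C(1-c)^t\|\Delta^{(0)}\|$. The next iterate is then at distance $O(\|\Delta^{(0)}\|)=o(r_n)$, so by induction the iterates never leave.

The stated rates follow from $\|V-X\|\lesssim\|\Delta\|$ and, for $\alpha>1$, from $\|\Delta\|\ge c_0\sqrt n\,\|D-D^*\|$. Negating one column of $D^*$ gives another fixed point at distance $2$, so $R_n\le2$.

**Case 2.** On the ball $\|\Delta\|<\min(\zeta,\Gamma-\zeta)$, the set $S$ is empty and $F(Z)-F(X)=\|B^\perp\Delta\|^2$. By (3), both (4) and the two-sided growth bound hold on this ball for every $q>0$. The preceding argument gives $R_n\gtrsim n^{-1/2}$, with the same rates.

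Conversely, since $q\Gamma<\zeta$, w.h.p. some entry satisfies the hypothesis of Theorem 2(a) for a small fixed $\varepsilon$. By Lemma 1, the resulting fixed point comes from a dictionary within $O(n^{-1/2})$ of $D^*$.

**Case 1.** Consider the polynomial map $X'\mapsto X'^\top X'$ on matrices supported in $\Omega$. The kernel of its differential at $X$ contains $T\cap\operatorname{ran}B$. This space has dimension at least $\tau_nN-|\Omega^c|$, which is positive w.h.p.

A nonzero polynomial in independent atomless variables is almost surely nonzero. Hence, given $\Omega$, the differential almost surely has its maximal rank at $X$. By the constant rank theorem, there are matrices $X'\ne X$ arbitrarily close to $X$ with the same support and the same Gram matrix.

These matrices lie in $\mathcal O$ and satisfy $\mathrm{HT}_\zeta(X')=X'$, so they are fixed points. Lemma 1 gives $R_n=0$. $\square$

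### 3.2 Proof of Theorem 2

**Part (a).** Minimize $f(Z)=\|B^\perp Z\|^2+Z_a^2$ over $Z\in\mathcal O$ with $\|\Delta\|\le r_n$. Since $f(X)=X_a^2\lesssim1$, (3) shows that a minimizer has $\|\Delta\|\lesssim1$. It is therefore interior, and

$$P_Z(B^\perp\Delta+Z_aE_a)=0.$$

Replace $P_Z$ by $P$ using Lemma 1, and apply $\mathcal K$. This gives $\Delta=-Z_a\mathcal KE_a+o(1)$ in norm.

By Theorem 3(b) for sets of size two, the $a$-th entry of $\mathcal KE_a$ is $(1-q)/q+o(1)$, and all its other entries are uniformly $o(1)$. Therefore $Z_a=qX_a+o(1)$, while $Z_{a'}=X_{a'}+o(1)$ for $a'\ne a$.

It follows that $V$ has support $\Omega\setminus\{a\}$, with a strict margin at every entry. So $Z-V=B^\perp\Delta+Z_aE_a$ is normal to $\mathcal O$ at $Z$. By (1), $Z$ is the unique nearest point to $V$, and hence a fixed point.

For $Z'\in\mathcal O$ sufficiently near $Z$,

$$
\begin{aligned}
F(Z')-F(Z)=f(Z')-f(Z)&\ge\|B^\perp(Z'-Z)\|^2+2\langle Z'-Z,Z-V\rangle\\
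&\gtrsim\|Z'-Z\|^2,
\end{aligned}
$$

by Theorem 3(a) and Lemma 1. Finally, $\mathcal KB^\perp\mathcal K=\mathcal K$ gives

$$f(Z)=Z_a^2(1+\mathcal K_{aa})+o(1)=qX_a^2+o(1),$$

and $F(Z)-F(X)=f(Z)-\zeta^2$.

**Part (b).** We have

$$F(Z)-F(X)=\|B^\perp\Delta\|^2-\sum_{a\in S_+}(\Delta_a^2-\zeta^2)-\sum_{a\in S_-}(\zeta^2-Z_a^2),\tag{6}$$

which proves the upper bound.

Let $\lambda=\zeta^2/(\Gamma^2-\zeta^2)$. Completing the square shows that $\zeta^2-y^2\le\lambda(\Gamma-y)^2$ for all real $y$. On $S_-$ we have $|\Delta_a|\ge\Gamma-|Z_a|$. The two sums in (6) therefore total at most $\beta J$, where

$$J=\sum_{a\in S}\frac{\Delta_a^2}{\gamma_a},\qquad\beta=\max\Big\{1-q,\ \lambda\frac{1-q}q\Big\}.$$

The hypothesis $q>(\zeta/\Gamma)^2$ is equivalent to $\beta<1$.

Let $u$ have entries $\Delta_a/\gamma_a$ on $S$ and zero elsewhere. Theorem 3(b) gives $\|B^\perp\mathcal Ku\|^2=\langle u,\mathcal Ku\rangle=(1+o(1))J$. By (3),

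$$J=\langle\Delta,u\rangle=\langle B^\perp\Delta,B^\perp\mathcal Ku\rangle+o(\|\Delta\|\sqrt J)\le(1+o(1))\|B^\perp\Delta\|\sqrt J.$$

Thus (6) is at least $(1-\beta-o(1))\|B^\perp\Delta\|^2\gtrsim\|\Delta\|^2$. $\square$

### 3.3 Proof of Theorem 3

We condition every $\xi_a$ on $|\xi_a|\le L$. This preserves independence, and changes probabilities and first moments by $n^{-\omega(1)}$. Any two possible values of an entry of $W$ now differ by at most $h=2L/\sqrt n$.

**Smooth extension.** Call a function of $W$ *$\kappa$-smooth* if it and its first three derivatives are bounded by $\kappa$ everywhere. Here the argument $W$, and any operator values, carry the spectral norm.

Let $\mathcal U_W$ be the map $A\mapsto AW$ on skew-symmetric matrices. Its singular values are $\sqrt{(s_k^2+s_l^2)/2}$ for $k<l$, where $s_1,\dots,s_n$ are the singular values of $W$ padded with zeros. When $W$ is within spectral distance $c_0/2$ of a matrix in $\mathcal E$, the nonzero ones lie in a fixed compact interval of $(0,\infty)$.

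On that set, $P$ and $\mathcal A=\mathcal U_W^\dagger$ are blocks of fixed $C_c^\infty$ functions of the symmetric dilation of $\mathcal U_W$. For $P$, take an even function with values in $[0,1]$ that vanishes at zero and equals one on the interval. For $\mathcal A$, take an odd function equal to $1/y$ on the interval. We use these formulas to define $P(W)$ and $\mathcal A(W)$ for all $W$.

By Duhamel's formula, the $k$-th derivative of a matrix function $\chi$ has norm at most a constant times $\int|t|^k|\hat\chi(t)|\,dt$. Hence $P$ and $\mathcal A$ are $O(1)$-smooth. Also $0\preceq P\preceq I$.

We study

$$H=P(W)+B,$$

regarded as a function of the separate arguments $b$ and $W$. Its spectrum lies in $[0,2]$. Let $\nu_a$ be its spectral measure at $E_a$.

**Lemma 2 (Concentration of smooth functions).** *Let $\widetilde W$ be $W$ with its entries multiplied by independent uniform signs. For fixed $b$, every real $\kappa$-smooth $f$ and every $t\ge1$,*
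$$\mathbb P\Big(\big|f(W)-\mathbb E[f(\widetilde W)\mid b]\big|>C\kappa L^3t/\sqrt n\ \Big|\ b\Big)\le2e^{-t^2}.$$
*Moreover, $\mathbb E[\chi(H(b,\widetilde W))\mid b]$ is diagonal for every continuous $\chi$ on $[0,2]$.*

**Lemma 3 (Spectral measures).** *There are $x_+\in(1,2)$ and a function $g$, analytic on $|z|>x_+$ and vanishing at infinity, such that $1+g$ has no zeros there and $g(2)=q/2-1$. For fixed $x_+<x<x'\le2$, w.h.p. and uniformly in $a$ and $|z|\ge x'$,*
$$\nu_a([x,2])\le n^{-c(x)},\qquad\int_{[0,x)}\frac{d\nu_a(y)}{y-z}=\frac{g(z)}{1+b_ag(z)}+o(1).$$

Lemma 3 still permits $n^{2-c}$ eigenvalues near $2$. The next three lemmas remove them. Let $\Pi$ be the orthogonal projection onto the space of rescalings,

$$\{\Lambda W+W\Lambda':\ \Lambda,\Lambda'\text{ diagonal}\}\subseteq\operatorname{ran}B.$$

For $a\in\Omega$, let $W^a=W-W_aE_a$ and $H^a=P(W^a)+B$. Thus $H^a$ deletes the value at $a$ but keeps $a$ in the support.

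**Lemma 4 (Rescalings are not tangent).** *With high probability, $\|\Pi P\|_2\le1-c$.*

**Lemma 5 (Decoupling).** *For every fixed nonnegative $\varphi\in C_c^\infty((1,3))$, w.h.p.*
$$\operatorname{tr}\big[\varphi(H)^2(B-\Pi)\big]\le\sum_{a\in\Omega}\|\varphi(H^a)E_a\|^2+n^{-c}\operatorname{tr}\varphi(H),$$
*where $c$ does not depend on $\varphi$.*

**Lemma 6 (Adding one entry to the support).** *Fix $x_0\in(x_+,2)$. There are $C_1,c>0$ such that, for every fixed $x\in[x_0,2)$ and real $\varphi\in C_c^\infty((x,3))$, w.h.p. all $a\notin\Omega$ satisfy*
$$\|\varphi(H+E_aE_a^\top)E_a\|^2\le C_1\|\varphi(H)E_a\|^2+n^{-c}\nu_a([x,2]).$$

**Part (a).** Fix a small $\delta\in(0,2-x_0)$. A unit eigenvector $\psi$ of $H$ with eigenvalue at least $2-\delta$ satisfies, on $\mathcal E$,

$$\|(I-P)\psi\|^2+\|B^\perp\psi\|^2\le\delta.$$

Hence $\|\Pi\psi\|\le\|\Pi P\|_2+\sqrt\delta$. By Lemma 4, there is $c_1>0$ such that, for all sufficiently small $\delta$,

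$$\langle\psi,(B-\Pi)\psi\rangle\ge c_1,\qquad\langle\psi,B^\perp\psi\rangle\le\delta.\tag{7}$$

Let $\mathcal N(x)$ be the expected number of eigenvalues of $H$ in $[x,2]$. Given $2-\delta\le x<x'<2$, choose $\varphi\in C_c^\infty((x,3))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[x',2]$.

The law of $H^a$ given $b_a=1$ equals the law of $H+E_aE_a^\top$ given $b_a=0$. Therefore (7) and Lemmas 5 and 6 give

$$
\begin{aligned}
c_1\,\mathbb E\operatorname{tr}\varphi(H)^2
&\le\frac\theta{1-\theta}\,\mathbb E\sum_{a\notin\Omega}\|\varphi(H+E_aE_a^\top)E_a\|^2+n^{-c}\mathcal N(x)+n^{-\omega(1)}\\
&\le\frac{\theta C_1\delta}{1-\theta}\,\mathbb E\operatorname{tr}\varphi(H)^2+Cn^{-c}\mathcal N(x)+n^{-\omega(1)}.
\end{aligned}
$$

The exceptional events contribute $n^{-\omega(1)}$ because all quantities are $O(N)$. Choose $\delta$ so that the first term on the right can be absorbed. Then

$$\mathcal N(x')\le Cn^{-c}\mathcal N(x)+n^{-\omega(1)},$$

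with $c$ independent of $x$ and $x'$.

Start from $\mathcal N\le N$ and iterate over $k$ subintervals of $[2-\delta,2-\delta/2]$. For every fixed $k$, this gives $\mathcal N(2-\delta/2)=O(n^{2-ck})$. So w.h.p. $\|H\|_2<2-\delta/2$. For $M\in T$, we conclude that

$$\|B^\perp M\|^2=\langle M,(2I-H)M\rangle\ge\tfrac\delta2\|M\|^2.$$

**Part (b).** On the same event, $\mathcal R=(2I-H)^{-1}$ equals $\chi(H)$ for a fixed $\chi\in C_c^\infty$. For each unit vector $u$, the function $\langle u,\chi(H)u\rangle$ is $O(1)$-smooth.

Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $s=\lfloor n/L^8\rfloor$. There are at most $(9N)^s$ net points in total. Lemma 2 with $t^2=CsL$ shows that w.h.p. every block $\mathcal R_{SS}$ with $|S|\le s$ is within $O(L^{-1/2})$ of a diagonal matrix.

By Lemma 3 at $z=2$, we have $\mathcal R_{aa}=1-q/2+o(1)$ off $\Omega$, and $\mathcal R_{aa}=(2-q)/q+o(1)$ on $\Omega$. The claim now follows from the identity

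$$\mathcal K=\mathcal R-\tfrac12(B\mathcal RB+B)+B^\perp\mathcal RB^\perp-B^\perp.\tag{8}$$

To check (8), decompose $\mathbb R^N$ orthogonally into common invariant subspaces of $P$ and $B$ of dimension at most two (Halmos, 1969). In a two-dimensional block with angle $\vartheta$ and $B=\operatorname{diag}(1,0)$,

$$\mathcal R=\begin{pmatrix}1+2\cot^2\vartheta&\cot\vartheta\\\cot\vartheta&1\end{pmatrix},\qquad\mathcal K=\begin{pmatrix}\cot^2\vartheta&\cot\vartheta\\\cot\vartheta&1\end{pmatrix}.$$

In the one-dimensional blocks $(P,B)=(1,0),(0,1),(0,0)$, both sides of (8) equal $1,0,0$, respectively. The block $(1,1)$ is excluded by part (a). $\square$

## 4 Conclusion

The local behavior of (AM) in the proportional regime is decided by the redundancy $q$ of the zero pattern. The ground truth becomes attracting at $q=0$. It becomes the best point of a large neighborhood at $q=(\zeta/\Gamma)^2$. Its basin expands from $n^{-1/2}$ to $n^{-o(1)}$ at $q=\zeta/\Gamma$.

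These results are local and do not supply an initialization. They leave open the critical values of $q$, the case $\alpha=1$, and the range $q<0$ for laws with atoms. We have not optimized the power of the logarithm in Theorem 1.

## A Preliminary

We use the following published results.

**Theorem 4 (Moment Efron–Stein inequality; Boucheron et al., 2005).** *Let $f$ be a function of independent variables. Let $d_\ell$ be the largest change in $f$, at the realized point, that can result from replacing the $\ell$-th variable. For $k\ge2$,*
$$\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\Big\|\Big(\sum_\ell d_\ell^2\Big)^{1/2}\Big\|_{L^k}.$$

**Theorem 5 (Extreme singular values; Vershynin, 2018; Rudelson and Vershynin, 2009).** *Let $p/n\to\alpha\in(0,\infty)$. An $n\times p$ matrix with i.i.d. mean-zero entries of sub-Gaussian norm $K$ has spectral norm $O(K\sqrt n)$ with probability at least $1-2e^{-n}$. If $\alpha\neq1$ and the entry law is fixed and nondegenerate, its $\min(n,p)$-th singular value is at least $c\sqrt n$ with probability at least $1-Ce^{-cn}$.*

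**Theorem 6 (Matrix Chernoff bound; Tropp, 2012).** *Suppose that independent positive semidefinite $n\times n$ matrices have norm at most $r$, and that their sum has expectation $\succeq mI$. Then the sum is $\succeq(m/2)I$ with probability at least $1-ne^{-m/(8r)}$.*

**Theorem 7 (Helffer–Sjöstrand formula; see Davies, 1995).** *For $f\in C_c^\infty(\mathbb R)$ and any $k$, there is a smooth extension $\tilde f$ supported in $\operatorname{supp}f+\mathrm i[-1,1]$ with $|\bar\partial\tilde f(z)|\le C_{f,k}|\operatorname{Im}z|^k$. Every compactly supported smooth function $\phi$ on $\mathbb C$, in particular $\tilde f$, satisfies*
$$\phi(y)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\phi(z)}{y-z}\,d^2z.$$

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

All points of $\mathcal O$ have the same singular values. The first bound therefore follows from the smoothness of $P(\cdot)$, established at the start of Section 3.3.

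For the second, consider the map $M\mapsto Z'^\top M+M^\top Z'$. In the singular bases of $Z'$, one sees that its kernel is $T_{Z'}$ and its nonzero singular values are $\gtrsim\sqrt n$. Since $Z^\top Z=Z'^\top Z'$, it sends $Z-Z'$ to $-(Z-Z')^\top(Z-Z')$. This proves the bound.

For the last claim, write $Z=Q_0X$. Let $\Pi_X$ and $\Pi_Z$ project onto the column spaces of $X$ and $Z$, and set

$$M=Q_0\Pi_X+(I-\Pi_Z)(I-\Pi_X).$$

Since $\|\Pi_Z(I-\Pi_X)\|=\|(I-\Pi_X)(Q_0-I)\Pi_X\|$, we have

$$\|M-I\|\le2\|(Q_0-I)\Pi_X\|\lesssim\|Z-X\|/\sqrt n.$$

Also $M^\top M\Pi_X=\Pi_X$. Hence $Q=\mathrm{Polar}(M)$ satisfies $QX=Z$ and $\|Q-I\|\le2\|M-I\|$. Take $D=D^*Q^\top$. $\square$

### B.2 Proof of Lemma 2

Partition the entries into $\max(n,p)$ *matchings*, meaning sets with at most one entry in each row and column. A matrix supported on a matching has spectral norm equal to its largest absolute entry.

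Evaluate derivatives along matrices with independent random signs on a matching $\mathcal M$, and average over the signs. For real $\kappa$-smooth $f$ and Hilbert-space-valued $\kappa$-smooth $y$, this gives

$$\sum_{\ell\in\mathcal M}|\partial_\ell^2f|\le\kappa,\qquad\sum_{\ell\in\mathcal M}\|\partial_\ell y\|^2\le\kappa^2.$$

For the first inequality, the two directions are $\sum\epsilon_\ell E_\ell$ and $\sum\epsilon_\ell\operatorname{sign}(\partial_\ell^2f)E_\ell$. We also have $\|\nabla f\|\le\kappa$.

For each $\ell$, let $W^{(\ell)}$ differ from $W$ only in entry $\ell$, and by at most $h$. Taylor's theorem yields

$$\sum_\ell|f(W^{(\ell)})-f(W)|^2\lesssim\kappa^2(h^2+nh^4+Nh^6)\lesssim\kappa^2L^6/n,\tag{9}$$

$$\sum_\ell\|y(W^{(\ell)})-y(W)\|^2\lesssim\kappa^2(nh^2+Nh^4)\lesssim\kappa^2L^4.\tag{10}$$

By (9) and Theorem 4, $f(W)$ has the claimed sub-Gaussian tail about $\mathbb E[f(W)\mid b]$.

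To compare the means, replace $W$ by $\widetilde W$ one matching at a time. At each step, expand about the matrix with that matching set to zero. The expectations agree through second order up to $\kappa n^{-\omega(1)}$, and the remainder is $O(\kappa h^3)$. The total error is $O(\kappa nh^3)=O(\kappa L^3/\sqrt n)$.

Finally, changing the sign of a row or column preserves the conditional law of $\widetilde W$. It also conjugates $H$ by the corresponding diagonal sign operator. Any two distinct entries are separated by such a change, so the off-diagonal means vanish. $\square$

### B.3 Resolvent estimates

Fix a large constant $R\ge4$. For $z\notin[0,2]$ with $|z|\le R$, write

$$G=(H-z)^{-1},\qquad\eta=\min\{1,\operatorname{dist}(z,[0,2])\}.$$

The spectral theorem gives $|G_{aa}|\gtrsim\eta$. Define

$$v_a=GE_a/G_{aa},\qquad\rho_a=1/G_{aa}-b_a.$$

Both are $O(\eta^{-C})$-smooth in $W$. By the Sherman–Morrison formula, neither changes when $b_a$ is flipped with $W$ held fixed.

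Call a random variable *negligible* if its $L^k$ norm is at most $C_k\eta^{-C}n^{-c}$ for every $k$. Here $c$ and $C$ must not depend on $k$, and the bound must be uniform in $z$ and the indices. A maximum of polynomially many negligible variables is negligible.

By Minkowski's and Markov's inequalities, the integral of a negligible variable over $|z|=R$ is at most $n^{-c'}$ w.h.p. The same holds for its integral against $|\bar\partial\tilde f|$, with $c'$ independent of $f$.

**Lemma 7.** *Let $a\ne a'$, and let $\Theta,\Theta'$ be $O(1)$-smooth operator-valued functions of $W$. The following are negligible:*
$$G_{aa'},\qquad\rho_a-\mathbb E\rho_a,\qquad\langle\Theta v_a,\Theta'v_{a'}\rangle-\mathbb E\langle\Theta v_a,\Theta'v_{a'}\rangle.$$

*Proof.* The first claim follows from Lemma 2. For the others, apply Theorem 4 to the pairs $(b_\ell,\xi_\ell)$. When a pair is replaced, first change $W$ to $W^{(\ell)}$ and then change $b_\ell$. The first changes are controlled by (9).

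A flip of $b_\ell$ replaces $G$ by $G-tGE_\ell E_\ell^\top G$, where $|t|\le1+\eta^{-1}$. For $\ell\ne a$, it changes $\rho_a$ by $O(\eta^{-C}|G_{\ell a}|^2)$. It changes $v_a$ by an $O(\eta^{-C})$ scalar multiple of

$$G_{\ell a}(G_{\ell a}v_a-GE_\ell).$$

Thus, for $\ell\notin\{a,a'\}$, the change in either quantity of interest is bounded by finitely many terms

$$C\eta^{-C}|G_{\ell a}|\,|y_\ell|\qquad\text{or}\qquad C\eta^{-C}|G_{\ell a'}|\,|y_\ell|,$$

evaluated at $W^{(\ell)}$. Here $y$ is one of the vectors $GE_a$, $GE_{a'}$, $G^*\Theta^*\Theta'v_{a'}$ and $G^*\Theta'^*\Theta v_a$. These are $O(\eta^{-C})$-smooth and do not depend on $\ell$.

The off-diagonal resolvent factors are uniformly negligible, since passing from $W$ to $W^{(\ell)}$ changes them by $O(h\eta^{-2})$. By (10), $\sum_\ell|y_\ell(W^{(\ell)})|^2\lesssim\eta^{-C}L^4$. The two indices $\ell\in\{a,a'\}$ contribute $O(\eta^{-C}(|G_{aa'}|+h))$. The square root of the sum of squared changes is therefore negligible. $\square$

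### B.4 Proof of Lemma 3

On $\mathcal E$, the relation $(H-B)^2=H-B$ reads $H^2-H=HB+BH-2B$. Multiplying by $G$ and taking traces gives

$$z\operatorname{tr}G-2\operatorname{tr}GB+N+\frac{\operatorname{tr}P-\operatorname{tr}B}{z-1}=0.\tag{11}$$

Let $|z|=R$ and $\hat g=1/\rho_a$. This is a diagonal resolvent entry of $H-b_aE_aE_a^\top$, so $|\hat g|\le1/(R-2)$.

By Lemma 7, every $G_{\ell\ell}$ equals $\hat g/(1+b_\ell\hat g)$ up to a negligible error. Also $\operatorname{tr}B/N-\theta$ is negligible. Substitute these into (11), divide by $N$, and multiply by $1+\hat g$. Up to a negligible error, $\hat g$ solves

$$(1-\theta)z\,w^2+\big(m+2(1-\theta)\big)w+1+\frac{\tau_n-\theta}{z-1}=0,\qquad m=z-1+\frac{\tau_n-\theta}{z-1}.\tag{12}$$

As $z\to\infty$, the roots tend to $0$ and $-1/(1-\theta)$. For $R$ large, it follows that $\hat g-g_n$ is negligible, where

$$g_n(z)=\frac{-m-2(1-\theta)+\sqrt{m^2-4\tau_n(1-\theta)}}{2(1-\theta)z}$$

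and the square root is asymptotic to $z$.

Define $g$ by the same formula with $\tau$ in place of $\tau_n$. Its branch points are $1\pm\sqrt{\tau(1-\theta)}\pm\sqrt{\theta(1-\tau)}$. So $g$ is analytic for

$$|z|>x_+:=1+\sqrt{\tau(1-\theta)}+\sqrt{\theta(1-\tau)},$$

and $g_n\to g$ locally uniformly there. Since $\theta+\tau<1$, we have $x_+<2$.

At $z=2$ the square root equals $1-\theta-\tau$, which gives $g(2)=q/2-1$. At $w=-1$, the left side of (12) equals $\theta(2-z)$. Hence $1+g$ has no zeros in $|z|>x_+$.

We have shown that w.h.p., for all $a$,

$$\oint_{|z|=R}\Big|G_{aa}-\frac{g_n}{1+b_ag_n}\Big|\,|dz|\le n^{-c}.$$

By Cauchy's formula, the $k$-th moment of $\nu_a$ is within $R^kn^{-c}$ of the coefficient of $-z^{-k-1}$ in $g_n/(1+b_ag_n)$. That coefficient is $O(x_1^k)$ for any fixed $x_1\in(x_+,x)$. Markov's inequality with $k=\lfloor cL/(2\log R)\rfloor$ gives the first claim.

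Consequently, each fixed moment of $\nu_a|_{[0,x)}$ converges to the corresponding coefficient of $g/(1+b_ag)$. Both Laurent series converge geometrically on $|z|\ge x'$, which gives the second claim. $\square$

### B.5 Proof of Lemma 4

Let $w_j$ be the $j$-th column of $W$. We first show that w.h.p.

$$\|W^\top\Lambda W\|\gtrsim\|\Lambda\|\qquad\text{for all }\Lambda=\operatorname{diag}(\lambda).\tag{13}$$

Let $W_1$ consist of the first $\lfloor p/2\rfloor$ columns. With high probability, it has bounded spectral norm and its row norms are bounded below. Condition on such a $W_1$. Then

$$\|W^\top\Lambda W\|^2\ge\lambda^\top\Big(\sum_{j>p/2}\operatorname{diag}(w_j)W_1W_1^\top\operatorname{diag}(w_j)\Big)\lambda.$$

The summands are independent and positive semidefinite. Each has norm $O(h^2)$ and expectation $\succeq(c/n)I$. Theorem 6 proves (13).

For skew-symmetric $A$, the symmetric part of $W^\top(\Lambda-A)W$ is $W^\top\Lambda W$. So (13) gives $\operatorname{dist}(\Lambda W,T)\gtrsim\|\Lambda W\|$, and hence

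$$\|P(\Lambda W)\|\le(1-c)\|\Lambda W\|.$$

Also $P(W\Lambda')=0$, because $w_j^\top Aw_j=0$.

Now let $M=\Lambda W+W\Lambda'$. Moving a multiple of the identity from $\Lambda$ to $\Lambda'$, we may assume $\operatorname{tr}\Lambda=0$. With $\circ$ denoting the entrywise product, Theorem 5 gives

$$|\langle\Lambda W,W\Lambda'\rangle|=\big|\lambda^\top\big(W\circ W-\mathbb E[W\circ W]\big)\lambda'\big|\lesssim L^2n^{-1/2}\|\Lambda\|\|\Lambda'\|.$$

All row and column norms of $W$ are bounded below w.h.p. Hence $\|\Lambda W\|\le(1+o(1))\|M\|$, and so $\|PM\|\le(1-c/2)\|M\|$. $\square$

### B.6 Proof of Lemma 5

Work on $\mathcal E$. Write $\Phi=\varphi(H)$, and let a superscript $a$ denote evaluation at $W^a$ with $B$ unchanged.

Put $f_a=\Phi(I-\Pi)E_a$. Since $\Pi\preceq B$,

$$\sum_{a\in\Omega}\|f_a\|^2=\sum_{a\in\Omega}\langle f_a,\Phi E_a\rangle=\operatorname{tr}[\Phi^2(B-\Pi)].$$

Using $2\langle f_a,\Phi^aE_a\rangle\le\|f_a\|^2+\|\Phi^aE_a\|^2$, we obtain

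$$\operatorname{tr}[\Phi^2(B-\Pi)]\le\sum_{a\in\Omega}\|\Phi^aE_a\|^2+2\sum_{a\in\Omega}\langle f_a,(\Phi-\Phi^a)E_a\rangle.$$

By Theorem 7 and the resolvent identity, it suffices to bound

$$\Sigma(z)=\sum_{a\in\Omega}E_a^\top(I-\Pi)\Phi G\,(P-P^a)\,G^aE_a$$

by a negligible multiple of $\operatorname{tr}\Phi$.

**An exact formula for $P-P^a$.** Let $a=(i,j)$. Let $\iota_j$ place a vector in column $j$, and let $\pi_iA=Ae_i$ for skew-symmetric $A$. Then $AE_{ij}=\iota_j\pi_iA$.

We have $PM=(\mathcal AM)W$, and $I-P$ annihilates every $AW$. The same statements hold at $W^a$. Therefore

$$(I-P)P^a=-W_a(I-P)\iota_j\pi_i\mathcal A^a,\qquad(I-P^a)P=W_a(I-P^a)\iota_j\pi_i\mathcal A.$$

Since $P-P^a=P(I-P^a)-(I-P)P^a$,

$$P-P^a=W_a\big[(I-P)\iota_j\pi_i\mathcal A^a+\mathcal A^\top\pi_i^\top\iota_j^\top(I-P^a)\big].\tag{14}$$

**The first term of (14).** Its contribution to $\Sigma(z)$ is $\sum_j\operatorname{tr}(J_jM_j)$, where

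$$J_j=\iota_j^\top(I-\Pi)\Phi G(I-P)\iota_j,\qquad M_j=\sum_iW_{ij}\,y_{ij}e_i^\top,\qquad y_a=\pi_i\mathcal A^aG^aE_a.$$

The matrix $\iota_jw_j$ is a column rescaling of $W$, so $w_j^\top J_j=0$. Consequently,

$$|\operatorname{tr}(J_jM_j)|\le\|J_j\|_*\,\sup\{\|M_jt\|:\ \|t\|=1,\ w_j^\top t=0\}.$$

For $a\in\Omega$ we have $y_a=G_{aa}\,\pi_i\mathcal Av_a+O(h\eta^{-2})$. By Lemma 7, the numbers $G_{aa}$ with $a\in\Omega$ differ from each other negligibly. For $i\ne i'$, the same lemma shows that $\langle\pi_i\mathcal Av_{ij},\pi_{i'}\mathcal Av_{i'j}\rangle$ differs negligibly from its mean. That mean does not depend on $i,i',j$, by invariance under row and column permutations.

Thus there is one scalar $\beta=O(\eta^{-C})$ such that

$$\epsilon:=\max\big|\langle y_{ij},y_{i'j}\rangle-\beta\big|$$

is negligible. The maximum is over distinct entries of $\Omega$ in a common column. For a unit vector $t$ with $w_j^\top t=0$,

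$$\|M_jt\|^2\le|\beta|\,|w_j^\top t|^2+\epsilon\|w_j\|^2+C\eta^{-C}h^2\le C_0^2\epsilon+C\eta^{-C}h^2.$$

So the supremum above is negligible, uniformly in $j$. The $J_j$ are the diagonal blocks of a single operator, and therefore

$$\sum_j\|J_j\|_*\le\|(I-\Pi)\Phi G(I-P)\|_*\le\eta^{-1}\operatorname{tr}\Phi.$$

This gives the required bound for the first term.

**The second term of (14).** Here we group by rows. Let $\varrho_i$ place a vector in row $i$. The contribution is $\sum_i\operatorname{tr}(J_i'M_i')$, where

$$J_i'=\varrho_i^\top(I-\Pi)\Phi G\mathcal A^\top\pi_i^\top,\qquad M_i'=\sum_jW_{ij}\,y'_{ij}e_j^\top,\qquad y_a'=\iota_j^\top(I-P^a)G^aE_a.$$

The $i$-th row of $W$ annihilates $J_i'$ from the left, because $\operatorname{ran}\Pi$ contains the row rescalings. Apply Lemma 7 with $\Theta=\iota_j^\top(I-P)$ and $\Theta'=\iota_{j'}^\top(I-P)$. As above, $M_i'$ has negligible norm on the orthogonal complement of that row.

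Finally, $\sum_i\varrho_i\varrho_i^\top=I$ and $\sum_i\pi_i^\top\pi_i=I$. Applying Cauchy–Schwarz to each term of a singular value decomposition gives

$$\sum_i\|J_i'\|_*\le\|(I-\Pi)\Phi G\mathcal A^\top\|_*\lesssim\eta^{-1}\operatorname{tr}\Phi.\qquad\square$$

### B.7 Proof of Lemma 6

Fix $a\notin\Omega$. Split $G_{aa}=g_{\rm in}+g_{\rm out}$ according to the restrictions of $\nu_a$ to $[0,x)$ and $[x,2]$. Let $G^+$ be the resolvent of $H+E_aE_a^\top$. The Sherman–Morrison formula gives

$$
\begin{aligned}
G^+_{aa}&=1-\frac1{1+G_{aa}}\\
&=1-\frac1{1+g_{\rm in}}+\frac{g_{\rm out}}{(1+g_{\rm in})^2}-\frac{g_{\rm out}^2\,(1-G_{aa}^+)}{(1+g_{\rm in})^2}.
\end{aligned}\tag{15}
$$

Take $f=\varphi^2$ in Theorem 7. By Lemma 3, $g_{\rm in}$ is analytic and equals $g+o(1)$ near $\operatorname{supp}\tilde f$. Hence $|1+g_{\rm in}|^{-2}\le C_1$ there, where

$$C_1=2\sup_{|z|\ge x_0}|1+g(z)|^{-2}.$$

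Integrate (15) against $\pi^{-1}\bar\partial\tilde f$. The first two terms are analytic and contribute zero. Theorem 7 with $\phi=\tilde f/(1+g_{\rm in})^2$ shows that the third contributes

$$\int\frac{\varphi^2}{(1+g_{\rm in})^2}\,d\nu_a\le C_1\|\varphi(H)E_a\|^2.$$

The last term is $O(\eta^{-3}\nu_a([x,2])^2)$, so it contributes at most $C_\varphi\,\nu_a([x,2])^2$. By Lemma 3, $\nu_a([x,2])\le\nu_a([x_0,2])\le n^{-c(x_0)}$. This proves the lemma with $c=c(x_0)/2$. $\square$
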